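# Cost-Sharing Mechanisms for Prize-Collecting Problems with Volume Discounts

Claude

*Autonomous unpublished manuscript*

**Abstract** In a prize-collecting problem, each of $k$ customers is either included in a common solution or served individually for a penalty. Gupta, Könemann, Leonardi, Ravi and Schäfer showed that for submodular costs, metric facility location and Steiner forests, penalties change the guarantees of Moulin mechanisms by constant factors only. We ask what happens when individual service comes with a volume discount, so that penalties totalling $q$ are billed at $h(q)$ for a non-decreasing concave function $h$.

For metric facility location and Steiner forests, the best worst-case budget balance factor of a Moulin mechanism becomes $\Theta(\log k/\log\log k)$. The upper bound follows from a general lifting theorem. The lower bound holds for every fixed power law $h(q)=q^\gamma$ with $0<\gamma<1$, already for facility location on a line and for planar Steiner tree instances with unit penalties.

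For non-decreasing submodular costs, $(2+\varepsilon)$-budget balance remains possible. However, the best social cost approximation of a Moulin mechanism with constant budget balance rises from $\Theta(\log k)$ to $\Theta(\log^2k)$. Metric facility location with equal penalties keeps both of its guarantees up to constant factors.

## 1 Introduction

### 1.1 Motivation

A provider who builds shared infrastructure can often leave some customers out and buy individual service for them instead. Suppose that serving a set $T$ jointly costs $\bar C(T)$, and that individual service for customer $i$ has list price $\pi_i$. Finding the cheapest way to serve a set $S$ is then a *prize-collecting problem* with *penalties* $\pi_i$. Gupta et al. [7] showed how to share the resulting cost among self-interested customers when $\bar C$ is submodular, a facility location cost or a Steiner forest cost.

In practice, list prices seldom add up: a provider who leases a thousand lines pays less per line than one who leases ten. We model this by a concave *tariff* $h$ and study the *discounted* cost function

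$$C(S)=\min_{Q\subseteq S}\Big(\bar C(S\setminus Q)+h\big(\textstyle\sum_{i\in Q}\pi_i\big)\Big).\tag{1}$$

For optimization, the discount changes little. A concave function is a minimum of affine functions, so one can guess the right piece and solve an instance with additive penalties. A cost-sharing rule cannot guess, because the right piece depends on who participates. New customers, however remote, lower the marginal rate. A lower rate draws some customers out of the common solution, and those who stay have fewer partners to share with. We ask how much this effect costs.

### 1.2 Cost-Sharing Mechanisms

A *cost-sharing method* $\xi$ assigns a share $\xi_i(S)$ to each member $i$ of each player set $S$. It is *cross-monotonic* if no share increases when players are added. Moulin [14] showed that every such method yields a group-strategyproof mechanism.

Two parameters measure the quality of a Moulin mechanism. It is *$\beta$-budget balanced* if it collects at most the cost and at least a $1/\beta$ fraction of it. Following Roughgarden and Sundararajan [17], it is *$\alpha$-approximate* if its *social cost*, the service cost plus the valuations of the rejected players, is within a factor $\alpha$ of the optimum.

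### 1.3 Our Results and Techniques

We determine the worst-case budget balance factor under volume discounts, up to constants, for all three problems of [7]. Table 1 lists the results.

| problem | additive [7] | discounted | lower bounds (discounted) |
|---|---|---|---|
| submodular cost | $(1,\,2H_k+1)$ | $(2+\varepsilon,\,O(\log^2k))$ | $\alpha=\Omega(\log^2k)$ if $\beta=O(1)$ |
| facility location, equal penalties | $(3,\,O(\log k))$ | $(6,\,6H_k+6)$ | $\beta\ge3$ [11], $\alpha\ge H_k/\beta$ [16] |
| facility location | $(3,\,O(\log k))$ | $(O(\ell_k),\,O(\log^{1+\varepsilon}k))$ | $\beta=\Omega(\ell_k)$ |
| Steiner forest | $(3,\,O(\log^2k))$ | $(O(\ell_k),\,O(\log^{2+\varepsilon}k))$ | $\beta=\Omega(\ell_k)$, even for unit penalties |

**Table 1** Guarantees $(\beta,\alpha)$ of Moulin mechanisms for $k$ players. Here $\ell_k=\log k/\log\log k$, $H_k$ is the $k$th harmonic number, and $\varepsilon>0$ is any constant.

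The upper bound $O(\ell_k)$ comes from a lifting theorem that applies to any problem with good Moulin mechanisms for additive penalties. It superimposes the shares for a sequence of marginal rates, each damped so that it never collects more than a prescribed amount.

The lower bounds turn hard instances for *online* algorithms into obstructions to cross-monotonicity. We take many independent copies of a layered instance. The number of participating copies sets the marginal rate, and the rate decides which layers must pay. Cross-monotonicity forces the shares within a single copy to meet all these demands at once.

The same arguments identify which tariffs do harm. For tariffs with $m$ linear pieces, the worst-case factor for facility location and Steiner forests is $\Theta(\min\{m,\ell_k\})$. For Steiner forests with unit penalties, a fixed tariff permits a constant factor if and only if it is bounded or asymptotically linear.

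### 1.4 Related Work

The closest work is [7], which treats the case $h(q)=q$. It builds on the methods of Dutta and Ray [4] and Jain and Vazirani [12] for submodular costs, of Pál and Tardos [15] for facility location, and of Könemann et al. [13] for Steiner forests. Approximation algorithms for submodular penalties, which include concave tariffs, were given by Hayrapetyan et al. [9] and Sharma et al. [18]. We know of no earlier super-constant lower bound on budget balance for the problems studied here.

Lower bounds for cross-monotonic methods usually follow Immorlica et al. [11] in averaging over symmetries of an instance, and we also average over copies. Our layered instances adapt the online lower bounds of Imase and Waxman [10] and Fotakis [5]. Roughgarden and Sundararajan [16] used a variant of the former to bound the social cost of Steiner tree mechanisms. Böhm et al. [3] study the related question of how far these cost functions are from submodular.

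Replacing a concave function by geometrically spaced fees and rates is standard in buy-at-bulk network design [6]. Our submodular method is the equitable method of [12] with a new schedule and stopping rule. Harmonic efficiency bounds for the egalitarian special case of that method follow from [2].

### 1.5 Organization of the Paper

Section 2 fixes notation. Sections 3 and 4 develop the lifting and lower bound techniques. Sections 5, 6 and 7 treat submodular costs, facility location and Steiner forests.

## 2 Preliminaries

Let $U$ be a set of $k$ players. All cost functions are non-decreasing and vanish on $\emptyset$. For a vector $z$ we write $z(S)=\sum_{i\in S}z_i$, and $z|_S$ for the vector that agrees with $z$ on $S$ and is zero elsewhere.

A *tariff* is a non-decreasing concave function $h:[0,\infty)\to[0,\infty)$ with $h(0)=0$. It satisfies

$$h(\varphi q)\ge\varphi\,h(q)\qquad\text{for }\varphi\in[0,1].\tag{2}$$

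In particular, $h$ is subadditive and $h(q)/q$ is non-increasing. Throughout, $\bar C$ is the base cost, the penalties $\pi_i$ are positive, and $C$ is given by (1). For a vector $z\ge0$, the cost with *additive* penalties $z$ is

$$C^z(S)=\min_{Q\subseteq S}\big(\bar C(S\setminus Q)+z(Q)\big).$$

It is non-decreasing in both $S$ and $z$.

### 2.1 Moulin Mechanisms

Let $K$ be any cost function. A method $\xi\ge0$ is *cross-monotonic* if $\xi_i(S)\ge\xi_i(T)$ whenever $i\in S\subseteq T$. It is *$\beta$-budget balanced* for $K$ if

$$K(S)/\beta\le\sum_{i\in S}\xi_i(S)\le K(S)\qquad\text{for all }S\subseteq U.$$

The two inequalities are called *cost recovery* and *competitiveness*. The definitions immediately give the following.

**Fact 1** *If $\xi$ is cross-monotonic and competitive, then $\sum_{i\in T}\xi_i(S)\le K(T)$ for all $T\subseteq S$.*

The *Moulin mechanism* $M(\xi)$ of a cross-monotonic method starts with $S=U$ and repeatedly deletes a player whose share $\xi_i(S)$ exceeds his bid. It serves the final set $S^M$ at the prices $\xi_i(S^M)$. We call $M(\xi)$ $\beta$-budget balanced if $\xi$ is.

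### 2.2 Social Cost Approximation

For valuations $v\ge0$, the social cost of $S$ is $K(S)+v(U\setminus S)$. A mechanism is $\alpha$-approximate if, under truthful bids, the social cost of $S^M$ is at most $\alpha$ times the minimum.

For an ordered set $S=(i_1,i_2,\dots)$, let $S_l=\{i_1,\dots,i_l\}$. A method is *$\alpha$-summable* if $\sum_l\xi_{i_l}(S_l)\le\alpha K(S)$ for every ordered set $S$.

**Theorem 1 ([14, 17])** *If $\xi$ is cross-monotonic, $\beta$-budget balanced and $\alpha$-summable, then $M(\xi)$ is group-strategyproof and $(\alpha+\beta)$-approximate.*

Roughgarden and Sundararajan also prove a converse under a technical condition. The following version needs none.

**Lemma 1 (Closure Lemma)** *If $M(\xi)$ is $\beta$-budget balanced and $\alpha$-approximate, then $K$ has a cross-monotonic, $\beta$-budget balanced and $\alpha$-summable method $\xi'$.*

*Proof* Let $\mathrm{cl}(A)$ be the union of all sets $T\supseteq A$ such that $\xi_i(T)=0$ for every $i\in T\setminus A$. By cross-monotonicity, $\mathrm{cl}(A)$ is itself such a set, and it grows with $A$. Hence $\xi'_i(A)=\xi_i(\mathrm{cl}(A))$ is cross-monotonic. Its total on $A$ is at least $K(\mathrm{cl}(A))/\beta\ge K(A)/\beta$, and at most $K(A)$ by Fact 1.

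Fix an ordered set $S$ and $\theta\in(0,1)$. Put $v_{i_l}=\theta\,\xi'_{i_l}(S_l)$, and $v_i=0$ outside $S$. Suppose that $S^M$ contains a player of positive valuation, and let $i_l$ be the last one. All players of $S^M\setminus S_l$ have share zero in $S^M$, and hence in $S^M\cup S_l$. Thus $S^M\subseteq\mathrm{cl}(S_l)$, and $\xi_{i_l}(S^M)\ge\xi'_{i_l}(S_l)>v_{i_l}$, a contradiction.

The social cost of $S^M$ is therefore at least $\theta\sum_l\xi'_{i_l}(S_l)$, while that of $S$ is $K(S)$. Now let $\theta\to1$. ∎

One computes $\mathrm{cl}(A)$ from $U$ by repeatedly deleting players outside $A$ who have a positive share.

## 3 Lifting Technique

This section passes from additive penalties to arbitrary tariffs.

**Theorem 2 (Discount Lifting Theorem)** *Suppose that for every $z\ge0$, the cost $C^z$ has a $\beta$-budget balanced and $\alpha$-approximate Moulin mechanism. Let $V^z$ be non-decreasing set functions with $C^z\le V^z\le\kappa C^z$. Then for every tariff, all penalties and every $\rho\ge2$, the cost $C$ has a Moulin mechanism that is $\beta'$-budget balanced and $(\beta'+5\alpha\rho\log_2\rho)$-approximate, where*

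$$\beta'=4\kappa\beta\,\big(2\rho+1+\log_\rho(2\beta k)\big).$$

One may always take $V^z=C^z$ and $\kappa=1$; other choices matter only for the running time. For constant $\beta$ and $\kappa$, two settings of $\rho$ are of interest:

- $\rho=2$ gives the guarantees $(O(\log k),\,O(\alpha+\log k))$.
- $\rho=\max\{2,\lceil(\log k)^{\varepsilon/2}\rceil\}$, for fixed $\varepsilon\in(0,1]$, gives $(O(\ell_k),\,O(\alpha\log^\varepsilon k+\ell_k))$.

### 3.1 Rate Lemma

For a *fee* $F\ge0$, define the *rate*

$$\lambda(F)=\max\Big\{\frac{(h(q)-F)^+}{q}\;:\;\min_i\pi_i\le q\le\pi(U)\Big\}.$$

The rate is continuous and non-increasing in $F$.

**Lemma 2 (Rate Lemma)** *For all $F\ge0$ and $S\subseteq U$:*

*(a) $C(S)\le F+C^{\lambda(F)\pi}(S)$.*

*(b) If $C(S)\le F$, then $C^{\lambda(F)\pi}(S)\le C(S)$.*

*Proof* Part (a) holds because $h(\pi(Q))\le F+\lambda(F)\pi(Q)$ for every $Q$.

For (b), let $Q$ be optimal in (1) and put $q=\pi(Q)$, so that $h(q)\le F$. It suffices to show $\lambda(F)q\le h(q)$, and we may assume that $q$ and $\lambda(F)$ are positive. Let $q'$ attain the maximum defining $\lambda(F)$. Then $h(q')>F\ge h(q)$, so $q'>q$. Hence $\lambda(F)\le h(q')/q'\le h(q)/q$. ∎

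*Remark 1* For a *single* set $S$, discounts cost only a factor 2. Put $F=C(S)/2$, take the shares of $S$ for the penalties $\lambda(F)\pi$, and scale them down to total $F$ if they exceed it. By (a) they sum to at least $C(S)/(2\beta)$. By (b) and Fact 1, no subset $T$ pays more than $C(T)$. Our lower bounds are thus due to cross-monotonicity, and not to a lack of approximate core allocations.

### 3.2 Cost Share Definition

For each integer $j$, *tier $j$* has fee $F_j=\rho^j$ and penalties

$$z^j_i=\min\{\lambda(F_j)\pi_i,\;F_{j+1}\}.$$

Write $C^j$ and $V^j$ for $C^{z^j}$ and $V^{z^j}$. By Lemma 1, $C^j$ has a cross-monotonic, $\beta$-budget balanced and $\alpha$-summable method $\xi^j$. We have

$$C(S)\le F_j\ \Longrightarrow\ C^j(S)\le C(S),\tag{3}$$

$$\min\{F_{j+1},\,C(S)-F_j\}\le C^j(S)\le kF_{j+1}.\tag{4}$$

Here (3) follows from Lemma 2(b). For the lower bound in (4), note that a solution of cost below $F_{j+1}$ pays no truncated penalty, so Lemma 2(a) applies.

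Player $i$ *joins* tier $j$ if $F_j\le2\beta k\,C(\{i\})$. Define

$$\chi^j_i(S)=\xi^j_i(S)\cdot\min\Big\{1,\frac{F_{j+1}}{V^j(S)}\Big\}$$

if $i$ joins tier $j$, and $\chi^j_i(S)=0$ otherwise. The damping factor is $1$ when $V^j(S)=0$. With $D=1+\log_\rho(2\beta k)$, our method is

$$\psi_i(S)=\frac1{2\rho+D}\sum_j\chi^j_i(S).$$

### 3.3 Cross-Monotonicity and Budget Balance

Both factors of $\chi^j_i(S)$ are non-increasing in $S$, and joining does not depend on $S$. Hence $\psi$ is cross-monotonic.

Fix $S$ and put $W=C(S)$. If $W=0$, no member of $S$ joins any tier, so assume $W>0$. Call tier $j$ *low* if $F_j<W$, and *high* if $W\le F_j\le2\beta kW$. Members of $S$ join no other tiers. There are at most $D$ high tiers, and

$$\sum_{j\text{ low}}F_{j+1}\le2\rho W.\tag{5}$$

**Lemma 3** *The method $\psi$ is $\beta'$-budget balanced.*

*Proof* Because of the damping, each tier collects at most $F_{j+1}$ from $S$. By (3), each high tier collects at most $W$. Together with (5), this gives competitiveness.

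For cost recovery, choose $j$ with $2F_j<W\le2F_{j+1}$. By (4), $C^j(S)\ge W/2>F_j$. If $i$ does not join tier $j$, then Fact 1 and (3) give

$$\xi^j_i(S)\le C^j(\{i\})\le C(\{i\})<\frac{F_j}{2\beta k}.$$

The $\xi^j$-shares of the players who do join therefore sum to at least $C^j(S)/(2\beta)$. Consequently,

$$\sum_{i\in S}\chi^j_i(S)\ge\frac1{2\beta}\min\Big\{C^j(S),\frac{F_{j+1}}\kappa\Big\}\ge\frac W{4\kappa\beta}.\qquad∎$$

### 3.4 Social Cost Approximation

**Lemma 4** *The method $\psi$ is $5\alpha\rho\log_2\rho$-summable.*

*Proof* Order $S$ arbitrarily. For a high tier, (3) gives $\sum_l\chi^j_{i_l}(S_l)\le\alpha C^j(S)\le\alpha W$.

For a low tier, group the positions $l$ by the least integer $p\ge0$ with $C^j(S_l)\le2^pF_{j+1}$. By (4) there are at most $2+\log_2k$ groups. In group $p$ the damping factor is at most $2^{1-p}$, and all positions lie in a prefix of $C^j$-cost at most $2^pF_{j+1}$. So each group contributes at most $2\alpha F_{j+1}$.

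By (5) and $2+\log_2k\le D\log_2\rho$, all tiers together contribute at most $\alpha DW(1+4\rho\log_2\rho)$. Dividing by $2\rho+D$ proves the lemma. ∎

Theorem 2 follows from Lemmas 3 and 4 and Theorem 1.

### 3.5 Tariffs with Few Pieces

**Proposition 1** *Under the hypothesis of Theorem 2, if $h$ is continuous and piecewise linear with $m$ pieces, then $C$ has a $2m\beta$-budget balanced Moulin mechanism.*

*Proof* Write $h(q)=\min_j(a_j+\lambda_jq)$ with $0=a_1<\dots<a_m$ and $\lambda_1>\dots>\lambda_m\ge0$. Put $a_{m+1}=\infty$ and $G_j=\min\{a_{j+1},C^{\lambda_j\pi}\}$.

Since $C=\min_j(a_j+C^{\lambda_j\pi})$, we have $G_j\le C$ for all $j$. For the largest $j$ with $a_j\le C(S)/2$, we also have $G_j(S)\ge C(S)/2$. Damping the method for $C^{\lambda_j\pi}$ by $\min\{1,a_{j+1}/C^{\lambda_j\pi}(S)\}$ gives a cross-monotonic $\beta$-budget balanced method for $G_j$. Take the average of these $m$ methods. ∎

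## 4 Lower Bound Technique

An *$n$-ladder* is a cost function $g$ on a set $L$, partitioned into non-empty levels $L_1,\dots,L_n$, with two properties:

- **(L1)** $g(A)\ge2^t|A|/|L_t|$ for all $t$ and all $A\subseteq L_t$.
- **(L2)** There is a random set $P\subseteq L$ that always has $g(P)\le2$ and contains each player of $L_t$ with probability $2^{-t}$.

We write $L_{\le t}$, $L_{<t}$ and $L_{>t}$ for the corresponding unions of levels.

**Theorem 3 (Ladder Theorem)** *Let $g$ be an $n$-ladder, $n\ge2$, with at most $(2n)^n$ players per level. In each of the following cases there is an instance with no cross-monotonic method that is better than $n/8$-budget balanced. Its base cost is a sum of disjoint scaled copies of $g$, and its penalties are positive integers.*

*(a) $h$ is any tariff with $h(q)\to\infty$ and $h(q)/q\to0$ as $q\to\infty$.*

*(b) $h(q)=q^\gamma$ for fixed $\gamma\in(0,1)$. Here $\pi(U)\le n^{O(n)}$.*

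*(c) $h$ is a suitable tariff with $n$ linear pieces. Here again $\pi(U)\le n^{O(n)}$.*

An instance has at most $\pi(U)$ players, and adding players cannot help. So (b) yields the bound $\Omega(\ell_k)$ for all large $k$, with a constant depending on $\gamma$.

### 4.1 Forcing Lemma

Let $U$ consist of $M$ disjoint copies of a set $L$. Assume that the copies have identical base costs and penalties, and that $\bar C$ is the sum of the base costs of the copies. For $A\subseteq L$ and $m\le M$, let $mA$ denote the union of the images of $A$ in $m$ of the copies. Its cost does not depend on which copies are used.

Let $\xi$ be cross-monotonic and $\beta$-budget balanced for $C$. For $i\in A\subseteq L$, let $x_i(A)$ be the share of $i$ when only one copy of $A$ participates, averaged over the $M$ copies.

**Lemma 5 (Forcing Lemma)** *For all $B\subseteq A\subseteq L$ and $1\le m\le M$,*

$$\sum_{i\in A\setminus B}x_i(A)\ge\frac1m\Big(\frac{C(mA)}\beta-h\big(m\,\pi(B)\big)\Big).$$

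*Proof* Choose $m$ copies uniformly at random. The shares in $mA$ sum to at least $C(mA)/\beta$. By Fact 1, the players of $mB$ pay at most $C(mB)\le h(m\pi(B))$ of this. Each remaining player pays at least as much when only his own copy of $A$ participates. Take expectations. ∎

### 4.2 Proof of the Ladder Theorem

Give each copy the base cost $Zg$, where $Z=\max_t|L_t|$. Let the penalties be constant on each level.

**Lemma 6** *Suppose there are positive integers $m_1,\dots,m_n\le M$ such that*

$$h\big(m_t\,\pi(L_t)\big)\ \ge\ m_tZ2^t\ \ge\ 2n\,h\big(m_t\,\pi(L_{>t})\big)\qquad\text{for all }t.\tag{6}$$

*Then $\beta\ge n/8$.*

*Proof* We may assume $\beta\le n$. Consider a solution for $m_tL$ that serves a fraction $\varphi$ of the level-$t$ players individually. By (L1), its common part costs at least $(1-\varphi)m_tZ2^t$. By (2) and (6), its individual part costs at least $\varphi m_tZ2^t$. Hence $C(m_tL)\ge m_tZ2^t$.

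Let $y_i=x_i(L)$. Lemma 5 with $A=L$, $B=L_{>t}$ and $m=m_t$ gives

$$y(L_{\le t})\ge Z2^t\Big(\frac1\beta-\frac1{2n}\Big)\ge\frac{Z2^t}{2\beta}.$$

On the other hand, Fact 1 and (L2) give $y(P)\le Zg(P)\le2Z$. Therefore

$$\frac{nZ}{2\beta}\le\sum_t2^{-t}y(L_{\le t})\le2\sum_t2^{-t}y(L_t)=2\,\mathbb E[y(P)]\le4Z.\qquad∎$$

It remains to satisfy (6), taking $M=\max_tm_t$.

*Case (a).* Proceed from $t=n$ down to $t=1$. Since $h$ is sublinear, the second inequality of (6) holds for large $m_t$. Since $h$ is unbounded, the first then holds for a large integer penalty on $L_t$.

*Case (b).* Let $R=\lceil(16n)^{1/(1-\gamma)}\rceil$ and $m_t=R^{n-t}$. Define $p_t$ by $h(m_tp_t)=m_tZ2^t$, that is,

$$p_t=m_t^{1/\gamma-1}(Z2^t)^{1/\gamma}\ge|L_t|.$$

Give each player of $L_t$ the penalty $\lceil p_t/|L_t|\rceil$. Then $p_t\le\pi(L_t)\le2p_t$, and the first inequality of (6) holds.

The ratio $\eta=p_{t+1}/p_t$ satisfies $\eta\le\eta^\gamma=2R^{\gamma-1}\le1/(8n)$. Hence $\pi(L_{>t})\le4\eta p_t$, and

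$$h\big(m_t\pi(L_{>t})\big)\le(4\eta)^\gamma\,m_tZ2^t\le\frac{m_tZ2^t}{2n}.$$

Finally, $\pi(U)\le4m_1p_1=4(2m_1Z)^{1/\gamma}\le n^{O(n)}$.

*Case (c).* Take the instance of (b) with $\gamma=1/2$. Replace $h$ by its linear interpolation at $0$ and the $n$ points $m_tp_t$, extending the last piece. The new tariff agrees with the old one at these points and is no larger on $[0,m_1p_1]$. So (6) is preserved. This proves Theorem 3. ∎

## 5 Submodular Cost-Sharing Problems with Discounts

In this section $\bar C$ is submodular. For additive penalties, there is a budget balanced and $(2H_k+1)$-approximate Moulin mechanism [7]. Under discounts, budget balance nearly survives, but the social cost guarantee does not.

**Theorem 4** *(a) For every fixed $\varepsilon>0$, every non-decreasing submodular base cost, all penalties and every tariff, $C$ has a $(2+\varepsilon)$-budget balanced and $O(\log^2k)$-approximate Moulin mechanism.*

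*(b) For every fixed $\beta$ and all large $k$, there is an instance with submodular base cost and $h(q)=\ln(1+q)$ on which every $\beta$-budget balanced Moulin mechanism is no better than $\Omega(\log^2k)$-approximate.*

### 5.1 Cost Share Definition

For a vector $y\ge0$, let $f(y)=\min_{T\subseteq U}(\bar C(T)+y(U\setminus T))$, so that $C^z(S)=f(z|_S)$. By Topkis [19], there is a largest minimizer $A(y)$, and

$$y\le y'\ \Longrightarrow\ A(y)\subseteq A(y').\tag{7}$$

Along a non-decreasing piecewise linear curve, $A(y)$ thus changes finitely often, and

$$df(y)=\sum_{i\notin A(y)}dy_i.\tag{8}$$

Let $0<\varepsilon\le1$. We now use the fees $F_j=(1+\varepsilon)^j$ and the penalties

$$z^j_i=\begin{cases}\lambda(F_j)\pi_i&\text{if }C(\{i\})\ge\varepsilon F_j/k,\\0&\text{otherwise.}\end{cases}$$

The vectors $z^j$ are non-increasing in $j$ and vanish for large $j$. Write $C^j=C^{z^j}$. Implication (3) holds as before.

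The function $C$ is subadditive because $\bar C$ and $h$ are. So the players with $C(\{i\})<\varepsilon F_j/k$ can be served for at most $\varepsilon F_j$ in total. Applying Lemma 2(a) to the others gives

$$C(S)\le(1+\varepsilon)F_j+C^j(S).\tag{9}$$

The algorithm moves a vector $z$ along a fixed curve that starts at $0$. It runs in phases, with $j$ decreasing. Phase $j$ leads from $z^{j+1}$ to $z^j$ through the vectors

$$z^{j,\mu}_i=\min\{z^{j+1}_i+\mu,\;z^j_i\},\qquad0\le\mu\le\max_i\,(z^j_i-z^{j+1}_i).$$

In the run on $S$, player $i\in S$ pays every increase of $z_i$ that occurs while $i\notin A(z|_S)$. By (8), the total paid so far is always $C^z(S)$. The run stops at the first moment when this total is at least the fee $F_j$ of the current phase. Let $\psi_i(S)$ be the amount that $i$ has paid.

If $C(S)>0$, the run stops by (9). If $C(S)=0$, then $z|_S=0$ throughout and all shares are zero.

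### 5.2 Cross-Monotonicity and Budget Balance

**Lemma 7** *The method $\psi$ is cross-monotonic and $(2+3\varepsilon)$-budget balanced.*

*Proof* When $S$ grows, $A(z|_S)$ grows by (7), and the run stops no later. This gives cross-monotonicity.

Suppose the run stops in phase $j$. Then $C^{j+1}(S)<F_{j+1}$, and the total paid is

$$X=\max\{F_j,\,C^{j+1}(S)\}\le C^j(S).$$

Assume $C(S)<X$. If $X=F_j$, then (3) for tier $j$ gives $X\le C(S)$. If $X=C^{j+1}(S)$, then (3) for tier $j+1$ gives the same contradiction. Hence $X\le C(S)$.

By (9), $C(S)\le(1+\varepsilon)F_{j+1}+C^{j+1}(S)\le((1+\varepsilon)^2+1)X\le(2+3\varepsilon)X$. ∎

### 5.3 Social Cost Approximation

**Lemma 8** *For fixed $\varepsilon$, the method $\psi$ is $O(\log^2k)$-summable.*

*Proof* Fix an ordered set $S$ with $W=C(S)>0$, and a phase $j$. Let $\delta_l$ be the amount that $i_l$ pays during phase $j$ of the run on $S_l$. For $\mu>0$, let $B=\{i_l:\delta_l>\mu\}$. We claim that

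$$\mu|B|\le\min\{F_j,\,C^j(S)\}.\tag{10}$$

A player pays at unit rate during an initial part of the phase. So for each $i_l\in B$ three things hold:

- $z^{j,\mu}_{i_l}\ge\mu$;
- $i_l\notin A(z^{j,\mu}|_{S_l})$;
- the run on $S_l$ continues past $z^{j,\mu}$.

Start with $y=0$ and raise the coordinates of $B$ to $\mu$ one at a time, in the given order. While $i_l$ is raised, we have $y\le z^{j,\mu}|_{S_l}$, so $i_l\notin A(y)$ by (7). By (8), the final vector has $f(y)=\mu|B|$. If $i_l$ is the last member of $B$, it follows that $\mu|B|\le f(z^{j,\mu}|_{S_l})$. The right-hand side is at most $C^j(S)$, and it is below $F_j$ because the run continues. This proves (10).

By (10), the $r$th largest $\delta_l$ is at most $\min\{F_j,C^j(S)\}/r$. So phase $j$ contributes at most $H_k\min\{F_j,C^j(S)\}$ to $\sum_l\psi_{i_l}(S_l)$.

The fees below $W$ sum to $O(W)$. There are $O(\log k)$ phases with $W\le F_j\le kW/\varepsilon$, and each has $C^j(S)\le W$ by (3). In phases with larger fees, $z^j|_S=0$. ∎

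Theorem 4(a) follows from Theorem 1 after rescaling $\varepsilon$.

### 5.4 Lower Bound

We now prove Theorem 4(b). Put

$$N=\lfloor k^{1/4}\rfloor,\qquad R=\lceil4\beta\rceil,\qquad n=\lfloor\log_RN\rfloor,\qquad m_t=NR^t\quad(0\le t\le n).$$

Let $L$ have levels $L_1,\dots,L_n$ of $N$ players each, with penalty $e^{m_t}$ on $L_t$. Every non-empty subset of $L$ has base cost $1$. Take $M=m_n\le N^2$ copies. The resulting base cost is submodular. There are $MnN\le k$ players, and we pad with dummies.

Let $\xi$ be cross-monotonic and $\beta$-budget balanced, and define $x$ as in Section 4.1. Consider $A=L_{<t}\cup E$ with $\emptyset\ne E\subseteq L_t$. A solution for $m_tA$ that buys no common service in a fraction $\varphi$ of the copies costs at least

$$(1-\varphi)m_t+h(\varphi m_te^{m_t})\ge m_t.$$

For large $k$ we have $N\ge\ln(2k)$, so

$$h\big(m_t\pi(L_{<t})\big)\le\ln\big(1+ke^{m_{t-1}}\big)\le2m_{t-1}\le\frac{m_t}{2\beta}.$$

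Lemma 5 therefore gives $\sum_{i\in E}x_i(A)\ge1/(2\beta)$.

Starting from $E=L_t$, repeatedly remove a player of $E$ with the largest share. The reverse order arranges $L_t$ so that its $r$th player has share at least $1/(2\beta r)$ when he joins $L_{<t}$ and his predecessors. Concatenate these orders for $t=1,\dots,n$. In some copy, the resulting $\xi$-shares sum to at least $nH_N/(2\beta)=\Omega(\log^2k)$, while the copy costs at most $1$.

Thus no cross-monotonic $\beta$-budget balanced method has better summability, and Lemma 1 completes the proof. ∎

## 6 Metric Facility Location Problem with Discounts

We are given facilities $p$ with opening costs $f_p$, and a metric $c$ on facilities and players. The base cost $\bar C(S)$ is the least cost of opening some facilities and connecting each player of $S$ to an open one. For all additive penalties, Theorem 6 of [7] provides a 3-budget balanced and $3(H_k+4)$-approximate Moulin mechanism.

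**Theorem 5** *Consider metric facility location with discounts.*

*(a) For every fixed $\varepsilon>0$, all penalties and every tariff, there is an $O(\ell_k)$-budget balanced and $O(\log^{1+\varepsilon}k)$-approximate Moulin mechanism.*

*(b) For $h(q)=q^\gamma$ with fixed $\gamma\in(0,1)$, the factor $\Omega(\ell_k)$ is necessary in the worst case, even on a line with equal opening costs.*

*(c) If all penalties are equal, then for every tariff there is a 6-budget balanced and $(6H_k+6)$-approximate Moulin mechanism.*

Part (a) follows from Theorem 2.

### 6.1 Lower Bound

**Lemma 9** *For every $n\ge2$, there is a facility location instance on the line, with unit opening costs, that is an $n$-ladder with $|L_t|=(2n)^t$.*

*Proof* For $1\le t\le n$ and $b\in\{-1,1\}^t$, place $n^t$ players of $L_t$ at the point $u_b=\sum_{s\le t}b_sn^{-s}$. Facilities may be opened at the points of level $n$.

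Two level-$t$ points whose sequences first differ in position $s$ are at distance at least

$$2n^{-s}-2\sum_{r=s+1}^tn^{-r}\ge2n^{-t}.$$

So a facility is closer than $n^{-t}$ to at most $n^t$ players of $L_t$, and its opening cost accounts for $n^{-t}$ for each of them. Every other served player of $L_t$ has connection cost at least $n^{-t}$. Hence $g(A)\ge|A|n^{-t}$ for $A\subseteq L_t$, which is (L1).

For (L2), choose $b\in\{-1,1\}^n$ uniformly. Let $P$ consist of the players placed for the prefixes of $b$, and open the facility at $u_b$. Each level $t<n$ connects at cost at most $n^t\sum_{r>t}n^{-r}=1/(n-1)$. Thus $g(P)\le2$. ∎

Copies placed far apart on the line have additive costs. So Theorem 3(b) gives Theorem 5(b).

### 6.2 Equal Penalties

By rescaling the argument of $h$, assume $\pi_i=1$ for all $i$. Write $C^\lambda$ for the cost with all penalties equal to $\lambda$. Let $\mathrm{LP}^\lambda(S)$ be the value of its standard linear relaxation [7, Section 5.1]. This value is continuous in $\lambda$ and non-decreasing in $\lambda$ and $S$.

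Let $\tau_S(p)$ be the least $\tau\ge0$ with $\sum_{i\in S}(\tau-c(i,p))^+\ge f_p$. The cross-monotonic shares of Pál and Tardos [15] are

$$\xi_i(S)=\min_p\max\{\tau_S(p),\,c(i,p)\}.$$

When all penalties equal $\lambda$, the shares of [7, Section 5.2] are exactly $\min\{\xi_i(S),\lambda\}$. They are dual feasible and 3-budget balanced [7, Lemmas 11 and 15]. Their sum $X^\lambda(S)$ therefore satisfies

$$X^\lambda(S)\le\mathrm{LP}^\lambda(S)\le C^\lambda(S)\le3X^\lambda(S).\tag{11}$$

Let $F_S$ be the unique solution of $F=\mathrm{LP}^{\lambda(F)}(S)$. Put $\lambda_S=\lambda(F_S)$ and

$$\psi_i(S)=\min\{\xi_i(S),\,\lambda_S\}.$$

**Lemma 10** *The method $\psi$ is cross-monotonic, 6-budget balanced and $6H_k$-summable.*

*Proof* The fee $F_S$ is non-decreasing in $S$, so $\lambda_S$ is non-increasing. This gives cross-monotonicity.

If $C(S)<F_S$, then (11) and Lemma 2(b) would give $F_S\le C^{\lambda_S}(S)\le C(S)$. Hence $F_S\le C(S)$. With Lemma 2(a),

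$$X^{\lambda_S}(S)\le F_S\le C(S)\le F_S+C^{\lambda_S}(S)\le6X^{\lambda_S}(S).$$

For summability, order $S$, fix $\mu>0$ and let $B=\{i_l:\psi_{i_l}(S_l)\ge\mu\}$. If $i_l$ is the last member of $B$, then $\mu\le\lambda_{S_l}$. So $C^\mu(B)\le3F_{S_l}\le3C(S)$.

Take an optimal solution for $C^\mu(B)$. Each player who is served individually or at distance at least $\mu/2$ accounts for $\mu/2$ of its cost. For an open facility $p$, let $T$ be the set of the other players assigned to $p$. If $i_r$ is the last member of $T$, then $\xi_{i_r}(S_r)\ge\mu$ forces $\tau_{S_r}(p)\ge\mu$. Since $T\subseteq S_r$, this gives $f_p\ge|T|\mu/2$.

Altogether, $\mu|B|\le2C^\mu(B)\le6C(S)$. So the $r$th largest of the values $\psi_{i_l}(S_l)$ is at most $6C(S)/r$. ∎

Theorem 5(c) now follows from Theorem 1.

## 7 Steiner Forest Problem with Discounts

Each player is a pair of nodes in a graph with non-negative edge costs. The base cost $\bar C(S)$ is the least cost of a forest that connects every pair in $S$. In the *Steiner tree* problem, all pairs share a root $r$, and we identify a player with his other node. For all additive penalties, Theorem 7 of [7] provides a 3-budget balanced and $O(\log^2k)$-approximate Moulin mechanism. In contrast to facility location, equal penalties do not help here.

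**Theorem 6** *Consider the Steiner forest problem with discounts.*

*(a) For every fixed $\varepsilon>0$, all penalties and every tariff, there is an $O(\ell_k)$-budget balanced and $O(\log^{2+\varepsilon}k)$-approximate Moulin mechanism.*

*(b) For $h(q)=q^\gamma$ with fixed $\gamma\in(0,1)$, the factor $\Omega(\ell_k)$ is necessary in the worst case, even for Steiner trees in planar graphs with unit penalties.*

*(c) For unit penalties and a fixed tariff $h$, Moulin mechanisms achieve a budget balance factor independent of the instance if and only if $h$ is bounded or $\lim_{q\to\infty}h(q)/q>0$.*

Part (a) again follows from Theorem 2.

*Remark 2* The mechanisms of Theorems 5(a) and 6(a) run in polynomial time when $h$ is given explicitly as a piecewise linear function. Take $V^z$ to be three times the value of the standard linear relaxation. Both relaxations have integrality gap at most 3 [1, 7, 8], so $\kappa=3$. Omit all tiers for which $2F_{j+1}$ is below both $h(\min_i\pi_i)$ and the least positive cost in the input. These tiers are never used for cost recovery, and polynomially many remain. A 3-approximate solution is found by running the additive algorithm of [7] for each piece of $h$.

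### 7.1 Lower Bound

**Lemma 11** *For every $n$, there is a planar Steiner tree instance that is an $n$-ladder with $|L_t|=2^{2t-1}$.*

*Proof* We use the diamond graphs of [10]. Let $G_0$ be an edge of length 2 between the root $r$ and a node $s$. Obtain $G_t$ by replacing each edge of $G_{t-1}$ with two parallel paths, each consisting of two edges of half the length. Let $L_t$ be the set of new nodes. Then $|L_t|=2^{2t-1}$, and the edges of $G_t$ have length $2^{1-t}$. The instance is $G_n$, which preserves the distances of every $G_t$.

No two nodes of $L_t$ are adjacent in $G_t$. Viewing the edges of $G_n$ as segments, the open balls of radius $2^{1-t}$ around the nodes of $L_t$ are therefore disjoint and avoid $r$. A tree that joins $A\subseteq L_t$ to $r$ has length at least $2^{1-t}$ inside each of the $|A|$ corresponding balls. This is (L1).

For (L2), build an $r$–$s$ path by choosing one of the two parallel paths uniformly at each replacement. This path has length 2 and contains each node of $L_t$ with probability $2^{-t}$. ∎

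*Proof (Theorem 6(b) and (c))* Copies glued at the root form a planar graph and have additive costs. So Theorem 3 applies.

To obtain unit penalties, replace each player $i$ by a group of $\pi_i$ players at the same node. Connecting one member of a group connects all of them, so the cost of a union of groups is unchanged. Summing shares within groups thus turns a cross-monotonic $\beta$-budget balanced method for the new instance into one for the old. The new instance has $\pi(U)$ players. Theorem 3(b) now gives (b), and Theorem 3(a) gives the necessity in (c).

For sufficiency, let $h'(q)=h(1)\min\{q,1\}$ if $h$ is bounded, and $h'(q)=q\lim_{x\to\infty}h(x)/x$ otherwise. On the integers we have $h'\le h\le\sigma h'$ for a constant $\sigma$ depending only on $h$. By Proposition 1, $h'$ has a 12-budget balanced method. This method is $12\sigma$-budget balanced for $h$. ∎

Proposition 1, Theorem 2 and Theorem 3(c), together with Lemmas 9 and 11, also give the following.

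**Corollary 1** *For metric facility location and for Steiner forests, the best worst-case budget balance factor of Moulin mechanisms over piecewise linear tariffs with at most $m$ pieces is $\Theta(\min\{m,\ell_k\})$.*

## 8 Conclusions

The constant-factor guarantees of [7] depend on the additivity of penalties. Any fixed power-law discount costs a factor $\Theta(\log k/\log\log k)$ in worst-case budget balance for facility location and Steiner forests. For submodular costs, a logarithmic tariff costs a factor $\Theta(\log k)$ in social cost instead.

Our lower bounds concern Moulin mechanisms only, and we have not extended them to all group-strategyproof mechanisms. We also do not know whether the constants 2 and 6 are optimal, or what the best social cost guarantees in Theorems 5(a) and 6(a) are.
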